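# How tall must a robust regression tree be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider prediction with hyperplane trees when an adversary may move the query point by a Euclidean distance $\rho$. The random projection regressor of Kpotufe and Dasgupta [KD12] has a risk that does not depend on the ambient dimension $D$, yet perturbations of size $O(\log n/\sqrt D)$ can defeat it. We ask how large a perturbation the best tree of height $h$ can withstand.

For any $n$ data points and any $h\ge C\log n$, we determine this radius up to an absolute constant. Its square is the variance captured by the top $h$ principal components of the data, under the least favorable weighting of the pairs that must be kept apart. For Lipschitz regression on a set of doubling dimension $d$, we build trees of height $h$ whose risk under attack is $O\big(n^{-2/(2+d)}+\rho^2(1+2^d/h)\big)$, and we show that the second term cannot be improved. If one tree must serve for all $\rho$, the factor $2^d$ becomes $2^d(\log n)/d$, and this too is sharp.

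*Keywords:* nonparametric regression, hyperplane trees, adversarial perturbation, doubling dimension, principal components

## 1. Introduction

A tree-based regressor answers a query $x\in\mathbb R^D$ by comparing it with a few hyperplanes. When the data have low intrinsic dimension, remarkably few are needed. Kpotufe and Dasgupta [KD12] showed that a random projection tree (RP tree) of height $O(\log n)$, trained on $n$ points from a set of doubling dimension $d$, has excess risk about $n^{-2/(2+O(d\log d))}$, however large $D$ may be. For comparison, they cite a kernel method [Kpo09] that takes $O(2^d\log n)$ steps per query.

Is anything lost by looking at the query so briefly? We show that what is lost is stability under small perturbations, and we measure the loss up to constant factors.

### 1.1. Data diameter and robustness

The analysis in [KD12] rests on a distinction between the *physical diameter* of a cell and its *data diameter*, the diameter of the sample points inside it. Only the latter needs to be small. Indeed, a cell at depth less than $D$ contains a whole line.

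Now inflate each cell by $\rho$ and measure its data diameter again. If the result is still small, then moving a data point by $\rho$ cannot send it to a cell that belongs to distant data. But an unbounded cell may pass very close to distant data without containing any of it. We want to know when this can be avoided.

### 1.2. Height versus robustness

Consider the points $0,e_1,\dots,e_D$, a finite version of the sparse set that [KD12] use to illustrate the weakness of axis-parallel splits. Such splits need $D$ levels to isolate the origin, while a single oblique hyperplane can do it. However, the cell of the origin in *any* tree of height $h$ contains a subspace of codimension at most $h$, and that subspace passes within $\sqrt{h/D}$ of some $e_i$. So oblique trees also need $\Omega(D)$ levels once they must withstand perturbations of constant size.

This obstruction comes from variance that is spread thinly over many directions. Our main result is that it is the only obstruction, on every data set, apart from the $\log n$ levels needed to tell $n$ points apart.

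We then turn to regression on sets of low doubling dimension. Here the worst-case optimal tradeoff is attained by a variant of the RP tree in which directions are drawn from the span of a local net of the data. Full robustness at a known radius takes height $O(2^d+\log n)$. Full robustness at all radii takes height $\Theta(2^d(\log n)/d)$, which is within a factor $d$ of the step count quoted above for the kernel method.

### 1.3. Related work

Robust axis-parallel trees are studied in [CZBH19, MYC21]. For oblique trees, margins at individual nodes have been related to generalization [BCSW00] and to nearest neighbor search [RG13]. Our requirement concerns only the leaves: a split may pass through a data point, as long as both sides lead to acceptable answers. Peng and Yang [PY24] study minimax regression under attack, without restricting the cost of evaluation. To our knowledge, the tradeoff between height and robustness has not been determined before.

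Our lower bounds use the null space argument familiar from compressed sensing [CDD09, BDP+14], applied along one path of a tree. The fragility of linear sketches against adaptive inputs is also well known [HW13]. The main contribution here is the matching constructions.

These borrow several ideas. Weighting candidates by the amount of lying they would require comes from search with errors [RMK+80]. Measuring progress on pairs comes from active learning [Das05, GKR10]. Lemma 8 is a factorization argument in the style of Maurey [Mau74]. Section 4 combines descent through nets [KL04] with chaining for random projections of doubling sets [IN07, DF08]. In exact learning, the analogous conversion of certificates into decision trees loses a factor logarithmic in the number of candidates [Heg95]; here the logarithm is only added. Finally, sums of leading covariance eigenvalues also define the *local covariance dimension* of [DF08, VKD09], where they give sufficient conditions for diameters to decrease.

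## 2. Detailed overview of results

Vector norms are Euclidean, matrix norms are operator norms, and balls $B(x,r)$ are closed. We write $\Pi_W$ for orthogonal projection onto a subspace $W$, and $\log$ for the logarithm to base two. The letters $C,c$ denote positive absolute constants that may change from line to line.

### 2.1. Robust trees

A *tree* is a finite binary tree whose internal nodes carry tests of the form $u\cdot x\le t$. The cells of its leaves partition $\mathbb R^D$.

Let $Z\subset\mathbb R^D$ be finite, and let $\mathcal C$ be a set of unordered pairs of distinct points of $Z$, called *conflicts*.

**Definition 1.** *A tree is $\rho$-robust for $\mathcal C$ if there is no conflict $\{z,z'\}$ for which some leaf meets both $B(z,\rho)$ and $B(z',\rho)$.*

If the conflicts are the pairs at distance more than $\epsilon$, this says that the inflated cells have data diameter at most $\epsilon$. If they are the pairs with different class labels, it says that the leaves can be labeled so that every training point is classified correctly under every attack of size $\rho$.

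### 2.2. Principal variance

Given a distribution $\pi$ on $\mathcal C$, draw a conflict from $\pi$ and then one of its two points uniformly. Let $\Sigma_\pi$ be the covariance matrix of the resulting point, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros.

**Definition 2.** *The principal variance of $\mathcal C$ at height $h$ is*
$$V_h(\mathcal C)=\min_\pi\ \sum_{i=1}^h\lambda_i(\Sigma_\pi),$$
*with $V_h(\emptyset)=\infty$.*

For two classes, the minimum is over all reweightings of the data that give each class mass $1/2$. For $h\ge D$, $\sqrt{V_h}$ is half the length of the shortest conflict, which is the radius achieved in the limit by the nearest neighbor rule. For the conflicts $\{0,e_i\}$ of Section 1.2, $V_h$ is of order $h/D$ when $h\le D$. Since eigenvalues are listed in decreasing order,
$$V_k\ge (k/h)\,V_h\qquad\text{for }k\le h.\tag{1}$$

### 2.3. Statistical setup

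The input space $\mathcal X\subset\mathbb R^D$ has diameter at most $1$ and doubling dimension at most $d$, where $d\ge1$. That is, its intersection with any ball can be covered by at most $K=2^d$ balls of half the radius. Responses lie in a known Euclidean ball of diameter $1$, of any dimension. The regression function $f(x)=\mathbb E[Y\mid X=x]$ maps $\mathcal X$ into this ball and is $1$-Lipschitz. The marginal $\mu$ of $X$ is arbitrary. We call such a distribution a *$d$-dimensional problem*.

The learner is given $d$ and $n\ge2$ independent samples, but not $\mathcal X$. A tree regressor $g$ is constant on each leaf, and its *risk under attack* is
$$R_\rho(g)=\mathbb E_X\sup_{\|v\|\le\rho}\|g(X+v)-f(X)\|^2 .$$
The perturbed point need not lie in $\mathcal X$. At $\rho=0$ this is the usual excess risk.

An *$r$-net* of a set is a maximal subset whose points are more than $r$ apart. By iterating the doubling condition, for $r\le 2R$,
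$$\begin{aligned}&\mathcal X\cap B(x,R)\text{ is covered by at most }(2R/r)^d\text{ balls of radius }r,\\&\text{and contains at most }(4R/r)^d\text{ points that are more than }r\text{ apart.}\end{aligned}\tag{2}$$

We also use three standard Gaussian bounds [Ver12]. Each of the following has probability at most $e^{-t^2/2}$:

- a standard normal vector in $\mathbb R^p$ has norm above $\sqrt p+t$;
- a $p\times q$ standard normal matrix has norm above $\sqrt p+\sqrt q+t$;
- for $p\ge q$, that matrix has least singular value below $\sqrt p-\sqrt q-t$.

### 2.4. Limitations of random and of fixed directions

For a given tree, let $W(x)$ be the span of the normals on the path taken by $x$. Its dimension is at most the height. All our lower bounds use the following observation: for any $x$ and $z$,
$$z-\Pi_{W(x)}(z-x)\ \text{ reaches the same leaf as }x.\tag{3}$$
This holds because the two points have the same inner product with every normal on the path.

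**Proposition 3.** *Let $X$ be uniform on $\{0,e_1\}$, with $f(0)=0$ and $f(e_1)=1$. Draw a pool of $p$ independent standard normal vectors in $\mathbb R^D$. With probability at least $1/2$, every tree regressor of height at most $h$ whose normals come from the pool has $R_\rho\ge1/4$ at $\rho=6\sqrt{h\ln(8p)/D}$.*

*Proof.* By (3), it suffices that $\|\Pi_{W(0)}e_1\|\le\rho$. We may assume $\rho<1$. Put $t=\sqrt{2h\ln(8p)}$, so that $\sqrt h\le t\le\sqrt D/4$. With probability at least $3/4$, every pool vector has first coordinate at most $t/\sqrt h$ in absolute value. With probability at least $3/4$, every matrix formed from at most $h$ pool vectors has least singular value at least $\sqrt D/2$, by a union bound over at most $p^h$ choices. On both events, $\|\Pi_{W(0)}e_1\|\le 2t/\sqrt D\le\rho$. □

At a fixed confidence level, the tree of [KD12] has height $O(\log n)$ and draws from a pool of size $O(n^2\log n)$ (their Remark 21). It therefore fails at $\rho=O(\log n/\sqrt D)$, even on two points.

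Learning one global linear embedding does not solve the problem. Let $X$ be uniform on the comb
$$\{(ie_0+be_i)/N:\ 1\le i\le N,\ b\in\{0,1\}\},\qquad f=b/N .$$
This set embeds in the plane with distortion $\sqrt3$, so its doubling dimension is bounded. Suppose a predictor depends only on $\Pi_Wx$, for one subspace $W$ of dimension $h$. At least half of the indices satisfy $\|\Pi_We_i\|^2\le2h/N$. At $\rho^2=2h/N^3$, the tips of those teeth can be made to look like their bases. Hence $R_\rho\ge 1/(8N^2)=\rho^2N/(16h)$, which is an unbounded multiple of $\rho^2$. The directions must depend on the path as well as on the data.

### 2.5. Main results

**Theorem 4.** *Let $Z\subset\mathbb R^D$ consist of $n$ points, and let $\mathcal C$ be a nonempty set of conflicts.*

*(a) No tree of height at most $h$ is $\sqrt{2V_h(\mathcal C)}$-robust for $\mathcal C$.*

*(b) If $h\ge C\log n$, some tree of height at most $h$ is $c\sqrt{V_h(\mathcal C)}$-robust for $\mathcal C$.*

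A condition like that in (b) is needed, since $n$ leaves are required when all pairs conflict.

The theorem also determines the best risk under attack for any finitely supported distribution. Given $f$ on $Z$ and tolerances $b:Z\to[0,\infty)$, let $\mathcal C_b$ consist of the pairs with $\|f(z)-f(z')\|>b(z)+b(z')$. Define
$$Q_h(\rho)=\inf\big\{\mathbb E\,b(X)^2:\ V_h(\mathcal C_b)\ge\rho^2\big\}.$$

**Corollary 5.** *For any distribution on $n$ points, any $f$, and any $h\ge C\log n$, the infimum of $R_\rho$ over tree regressors of height at most $h$ lies between $Q_h(\rho/\sqrt2)$ and $4Q_h(C\rho)$.*

The next two results concern learning from a sample. Write $\ell=(\log n)/d$, which is roughly the number of scales that the sample resolves.

**Theorem 6.** *Let $h\ge C\log n$. There are procedures that return tree regressors $f_n$ of height at most $h$, with the following guarantees on every $d$-dimensional problem.*

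*(a) If $\rho$ is given to the procedure,*
$$\mathbb E\,R_\rho(f_n)\le C\Big(n^{-2/(2+d)}+\rho^2\big(1+2^d/h\big)\Big).$$

*(b) If it is not given, then for every $\rho\ge0$,*
$$\mathbb E\,R_\rho(f_n)\le C\Big(n^{-2/(2+d)}+\rho^2\big(1+2^d\ell/h\big)\Big).$$

**Theorem 7.** *The following bounds hold for every tree regressor $g$ of height at most $h$, even one that is randomized and chosen with full knowledge of the problem.*

*(a) For all $d,h,\rho$, there is a $d$-dimensional problem on which*
$$\mathbb E\,R_\rho(g)\ge c\min\big\{1,\ \rho^2(1+2^d/h)\big\}.$$

*(b) If $\ell\ge C$, there is a $d$-dimensional problem on which each such $g$ has a radius $\rho>0$ with*
$$\mathbb E\,R_\rho(g)\ge c\Big(n^{-1/(2+d)}+\rho^2\big(1+2^d\ell/h\big)\Big).$$

The first term in Theorem 7(b) is the square root of the statistical error in Theorem 6, so that error cannot account for the lower bound. In particular, for a sufficiently large constant $a$ and large $\ell$, the guarantee $\mathbb E R_\rho\le a(n^{-2/(2+d)}+\rho^2)$ for all $\rho$ requires height $\Omega(2^d\ell)$, and height $O(2^d\ell)$ suffices.

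Observation (3) holds for any predictor that reads $h$ linear functionals of the query, adaptively and with unlimited precision. So Theorems 4(a) and 7 also cover forests with total path length $h$. For $h\ge C\log n$, such a forest is no more robust than the best single tree of height $h$, up to constants.

Theorem 4 and Corollary 5 are proved in Section 3, Theorem 6 in Section 4, and Theorem 7 in Section 5.

## 3. Robust trees for an arbitrary data set

### 3.1. The obstruction

*Proof of Theorem 4(a).* Let $\pi$ attain $V_h$. Let $m$ be the mean of the corresponding random point, and let $W=W(m)$. Since $\dim W\le h$,
$$\mathbb E_{\{z,z'\}\sim\pi}\big[\|\Pi_W(z-m)\|^2+\|\Pi_W(z'-m)\|^2\big]=2\operatorname{tr}(\Pi_W\Sigma_\pi)\le2V_h .$$
For some conflict, both terms are therefore at most $2V_h$. By (3), both of its points can be moved into the leaf of $m$. □

### 3.2. Finding a good direction

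Large variance alone does not make a direction useful, because the variance may come from a few outliers. We need a direction in which a constant fraction of the weight is spread out. The next lemma shows that if there is none, then discarding some conflicts makes the variance small in all directions at once.

**Lemma 8** (Spread or small variance). *Let $\pi$ be a distribution on $\mathcal C$, let $H$ be a subspace, and let $\sigma>0$. At least one of the following holds.*

*(i) There is a unit vector $u\in H$ such that, for every $t\in\mathbb R$,*
$$\pi\big\{P:\ |u\cdot z-t|\le2\sigma\text{ for both }z\in P\big\}\le 63/64.$$

*(ii) There is a distribution $\pi'$, supported within the support of $\pi$, such that $u^\top\Sigma_{\pi'}u\le2048\sigma^2$ for every unit vector $u\in H$.*

*Proof.* If $H=\{0\}$, then (ii) is vacuously true. Otherwise, let $M$ range over the positive semidefinite matrices of trace one with range in $H$. For conflicts $P,P'$, put
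$$F_M(P,P')=\sum_{z\in P}\sum_{y\in P'}(z-y)^\top M(z-y).$$
The squared triangle inequality, averaged over the two points of $P'$, gives
$$F_M(P,P'')\le2F_M(P,P')+2F_M(P'',P').\tag{4}$$

Let $P,P'$ be independent draws from $\pi$. Let $\theta$ range over the $[0,1]$-valued functions of $(P,P')$ with $\mathbb E\theta\ge7/8$. Both $M$ and $\theta$ range over compact convex sets, so by the minimax theorem we may define
$$\gamma=\max_M\min_\theta\mathbb E[\theta F_M]=\min_\theta\max_M\mathbb E[\theta F_M].$$

*Case 1: $\gamma>1024\sigma^2$.* Take an optimal $M$. The event $F_M>1024\sigma^2$ has probability more than $1/8$; otherwise the indicator of its complement would be an admissible $\theta$ of value below $\gamma$. On this event, some $z\in P$ and $y\in P'$ have $(z-y)^\top M(z-y)>256\sigma^2$.

Draw $g\sim\mathcal N(0,M)$. Then $|g\cdot(z-y)|>8\sigma$ with probability at least $1/2$. Since $\mathbb E\|g\|^2=1$, we also have $\|g\|\le2$ with probability at least $3/4$. So $u=g/\|g\|$ satisfies $|u\cdot(z-y)|>4\sigma$ with probability at least $1/4$.

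By averaging, there is a fixed unit vector $u\in H$ for which, with probability at least $1/32$ over $(P,P')$, some $z\in P$ and $y\in P'$ have $|u\cdot(z-y)|>4\sigma$. For any $t$, the square of the probability in (i) is then at most $31/32$. This proves (i).

*Case 2: $\gamma\le1024\sigma^2$.* Take an optimal $\theta$. Call $P$ *good* if $\mathbb E_{P'}\theta(P,P')\ge3/4$. By Markov's inequality, good conflicts have mass at least $1/2$. Let $\pi'$ be $\pi$ conditioned on them.

Fix a unit vector $u\in H$. Write $F=F_{uu^\top}$ and $\phi(P)=\mathbb E_{P'}[\theta(P,P')F(P,P')]$, so that $\mathbb E_{\pi'}\phi\le2\gamma$. For good $P$ and $P''$, the weight $\min\{\theta(P,P'),\theta(P'',P')\}$ has mean at least $1/2$ over $P'$. Multiplying (4) by this weight and averaging over $P'$ gives
$$F(P,P'')\le4\phi(P)+4\phi(P'').$$
Now draw $P,P''$ independently from $\pi'$. The left side has mean $8u^\top\Sigma_{\pi'}u$, and the right side has mean at most $16\gamma$. This proves (ii). □

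### 3.3. Building the tree

Fix an integer $k\ge\log n$, and set
$$\rho=\sqrt{V_k}/70,\qquad\sigma=\rho/\sqrt k .$$
Divide the real line into the intervals $I_j=((j-\frac12)\sigma,(j+\frac12)\sigma]$. A *box of order $s$* is a set
$$A=\{x:\ u_1\cdot x\in I_{j_1},\ \dots,\ u_s\cdot x\in I_{j_s}\},$$
where $u_1,\dots,u_s$ are orthonormal. The only box of order $0$ is $\mathbb R^D$.

A conflict is *live* at $A$ if both its points are within distance $\rho$ of $A$. Give a live conflict $\{z,z'\}$ the weight
$$\exp\Big(-\frac{\operatorname{dist}(z,A)^2+\operatorname{dist}(z',A)^2}{\sigma^2}\Big),$$
and let $\Psi(A)$ be the total weight of the live conflicts. Then
$$\Psi(\mathbb R^D)\le n^2,\qquad\text{and}\qquad\Psi(A)\ge e^{-2k}\ \text{ whenever some conflict is live at }A.\tag{5}$$

We first describe a tree with multiway splits, and then replace each split by binary tests.

> **Procedure** `robustTree`(box $A$ with directions $u_1,\dots,u_s$)
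>
> 1. If no conflict is live at $A$, make $A$ a leaf and return.
> 2. Let $\pi$ be the distribution on live conflicts proportional to their weights.
> 3. Choose $u$ as in Lemma 8(i), with $H=\{u_1,\dots,u_s\}^\perp$.
> 4. Recurse on each box $A_j=A\cap\{x:u\cdot x\in I_j\}$.

Because the new direction is orthogonal to the old ones,
$$\operatorname{dist}(z,A_j)^2=\operatorname{dist}(z,A)^2+\operatorname{dist}(u\cdot z,I_j)^2.\tag{6}$$
Thus an adversary must pay separately for each split that it wants to mislead.

**Lemma 9** (Decrease in weight). *The ratios $q_j=\Psi(A_j)/\Psi(A)$ satisfy $q_j\le e^{-1/100}$ for every $j$, and $\sum_jq_j\le4$.*

*Proof.* Every conflict live at $A_j$ is live at $A$. By Lemma 8(i) with $t=j\sigma$, conflicts of $\pi$-mass at least $1/64$ have a point whose projection is at least $3\sigma/2$ away from $I_j$. So (6) gives
$$q_j\le1-\tfrac1{64}(1-e^{-9/4})\le e^{-1/100}.$$
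For the sum, apply (6) to one point of each conflict, and note that for every real $y$,
$$\sum_je^{-\operatorname{dist}(y,I_j)^2/\sigma^2}\le1+2\sum_{i\ge0}e^{-i^2}<4.\qquad\square$$

**Lemma 10** (The procedure succeeds). *Starting from $\mathbb R^D$, every box that reaches step 2 has order at most $400k$, and step 3 can be carried out for it.*

*Proof.* Such a box of order $s$ results from $s$ completed splits. By (5) and Lemma 9, $e^{-2k}\le n^2e^{-s/100}$. Hence $s\le400k$.

Suppose that Lemma 8(i) fails, and take $\pi'$ from Lemma 8(ii). Let $z$ be the corresponding random point, let $m$ be its mean, and let $W=H^\perp$. Since $\pi'$ is supported on live conflicts, $\Pi_Wz$ is always within $\rho+\sigma\sqrt s/2\le11\rho$ of the center of the cube $\Pi_WA$. Therefore $\mathbb E\|\Pi_W(z-m)\|^2\le121\rho^2$.

For any subspace $U$ of dimension at most $k$,
$$\begin{aligned}\mathbb E\|\Pi_U(z-m)\|^2&\le2\,\mathbb E\|\Pi_W(z-m)\|^2+2\,\mathbb E\|\Pi_U\Pi_H(z-m)\|^2\\&\le242\rho^2+4096k\sigma^2=4338\rho^2.\end{aligned}$$
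Maximizing over $U$ gives $V_k\le4338\rho^2$. This contradicts $V_k=4900\rho^2>0$. □

A single multiway split may need $\log n$ binary tests. To avoid paying this at every step, we use few tests for the outcomes that leave much of the weight alive. The tool is the theorem of Gilbert and Moore [GM59]: if the line is divided into finitely many intervals with positive weights $p_j$ summing to at most $1$, then some binary search tree identifies each interval $j$ in at most $\log(1/p_j)+2$ comparisons.

*Proof of Theorem 4(b).* At each split, at most $n(2\sqrt k+2)$ intervals $I_j$ are within $\rho$ of the projection of a data point. Merge the remaining intervals into at most $n+1$ maximal runs. No conflict is live in the cell of such a run, so it is a leaf, and we assign it $q_j=0$. The split now has $L\le n(2\sqrt k+4)$ parts. Implement it by a Gilbert–Moore tree with weights
$$p_j=\frac{q_j}8+\frac1{2L}.$$
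These sum to at most $1$ by Lemma 9.

Consider a path from the root to a leaf. Each split except the last costs at most $\log(1/q_j)+5$ tests. There are at most $400k$ such splits, and by (5) their terms $\log(1/q_j)$ telescope to at most $\log(n^2e^{2k})\le5k$. The last split costs at most $\log(2L)+2\le7k$ tests. So the height is at most $2100k$. No conflict is live at any leaf, so the tree is $\rho$-robust.

Finally, given $h\ge4200\log n$, take $k=\lfloor h/2100\rfloor$. Then $k\ge h/4200\ge\log n$, and (1) gives $\rho\ge c\sqrt{V_h}$. □

### 3.4. From conflicts to risk

*Proof of Corollary 5.* Given a tree regressor $g$, put $b(z)=\sup_{\|v\|\le\rho}\|g(z+v)-f(z)\|$. By the triangle inequality, its tree is $\rho$-robust for $\mathcal C_b$. Theorem 4(a) gives $V_h(\mathcal C_b)\ge\rho^2/2$, so $R_\rho(g)=\mathbb E\,b(X)^2\ge Q_h(\rho/\sqrt2)$.

Conversely, if $V_h(\mathcal C_b)\ge C^2\rho^2$, Theorem 4(b) provides a tree that is $\rho$-robust for $\mathcal C_b$. (A single leaf suffices if $\mathcal C_b$ is empty.) For each leaf, consider the points whose $\rho$-balls meet it. If there are any, label the leaf $f(z_0)$, where $z_0$ minimizes $b$ among them. Any other such point $z$ is not in conflict with $z_0$, so $\|f(z)-f(z_0)\|\le b(z)+b(z_0)\le2b(z)$. □

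## 4. Risk bounds under low doubling dimension

A fresh point differs from the nearest sample point, and we could count this difference as part of the attack. That would multiply its square by $2^d/h$. We avoid this loss by choosing directions at random, since the fresh point, unlike the attack, is independent of that choice.

Throughout this section, $S\subset\mathcal X$ is finite and $\kappa=1/6400$.

### 4.1. One stage

A stage receives a center $o$ within $r$ of the data point being sought, and returns a center within $0.95r$ of it.

**Lemma 11** (Shrinking the radius). *There is an absolute constant $C_0$ with the following property. Let $o\in S$, let $r>0$, let $S'$ be an $(r/50)$-net of $S$, and let $w\ge C_0d$ be an integer. There are a random $w\times D$ matrix $G$ and a tree of height at most $Cw$, determined by $G$, whose leaves are labeled by points of $S'\cap B(o,1.02r)$, such that:*

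*(i) $\|G\|\le3\sqrt{1+K/w}$ always;*

*(ii) for each fixed $y\in\mathbb R^D$, $\ \mathbb P(\|Gy\|>2\|y\|)\le2e^{-w/2}$;*

*(iii) whenever $s\in S\cap B(o,r)$ and $\|G(x-s)\|\le2\kappa r$, the label assigned to $x$ is within $0.95r$ of $s$.*

*Proof.* Translate and rescale so that $o=0$ and $r=1$. Let $T=S\cap B(0,1.02)$, and let $N$ be a $0.9$-net of $S'\cap T$. Every point of $S\cap B(0,1)$ is within $0.92$ of $N$.

The set $T$ is covered by $K$ balls of radius $0.51$. Among any three points of such a ball, two are within $0.51\sqrt3<0.9$ of each other. Hence $|N|\le2K$.

*The matrix.* Let the rows of $G$ be independent standard normal vectors in the span of $N$, divided by $\sqrt w$. Then (i) fails with probability at most $e^{-w/2}$. For $a\in N$ and any $y$, the quantity $\langle Ga,Gy\rangle$ is an average of $w$ independent products of two Gaussians, with mean $\langle a,y\rangle$. Bernstein's inequality [Ver12] gives
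$$\mathbb P\big(|\langle Ga,Gy\rangle-\langle a,y\rangle|>t\|a\|\|y\|\big)\le2e^{-cw\min(t,t^2)} .$$

Let $T_0=\{0\}$, and for $i\ge1$ let $T_i$ be a $2^{1-i}$-net of $T$. By (2), $|T_i|\le2^{3id}$. A *link of level $i$* is the difference between a point of $T_i$ and a chosen nearest point of $T_{i-1}$. Its length is at most $2^{2-i}$. As $T$ is finite, each of its points is a sum of links, at most one from each level.

For every link $y$ of level $i$ and every $a\in N$, require
$$\|Gy\|\le2i\|y\|,\qquad|\langle Ga,Gy\rangle-\langle a,y\rangle|\le\kappa i\|a\|\|y\|.$$
Each requirement fails with probability at most $2e^{-cwi}$, and there are at most $(2K+1)2^{3id}$ of them at level $i$. For large $C_0$, all of them hold together with (i), with probability at least $1/2$. We condition $G$ on this event, which can be checked from $S$. Conditioning at most doubles probabilities, so (ii) follows from the Gaussian norm bound. Since $\sum_ii2^{2-i}=8$, summing over links gives
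$$\|Gs\|\le16,\qquad|\langle Ga,Gs\rangle-\langle a,s\rangle|\le16\kappa\qquad(s\in T,\ a\in N).\tag{7}$$

*The tree.* Locate each coordinate of $Gx$ on a grid of spacing $\kappa/\sqrt w$, by comparing it with $0$ and then stepping outward. Each comparison is a hyperplane test. Their total number is at most
$$\sum_{i=1}^w\Big(\frac{\sqrt w\,|(Gx)_i|}\kappa+2\Big)\le\Big(\frac{\|Gx\|}\kappa+2\Big)w .$$
If more than $(17/\kappa+2)w$ tests would be needed, stop and return any point of $N$. Otherwise we obtain a vector $\hat y$ with $\|\hat y-Gx\|\le\kappa$. Return the point $a\in N$ that minimizes $\|a\|^2-2\langle Ga,\hat y\rangle$.

Under the hypotheses of (iii), we have $\|Gx\|\le17$, so the search finishes, and $\|\hat y-Gs\|\le3\kappa$. Since $N\subset T$, (7) gives
$$|\langle Ga,\hat y\rangle-\langle a,s\rangle|\le48\kappa+16\kappa=0.01\qquad(a\in N).$$
The objective thus differs from $\|a-s\|^2-\|s\|^2$ by at most $0.02$. The returned point therefore has $\|a-s\|^2\le0.92^2+0.04<0.95^2$. □

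### 4.2. Combining the stages

Let $r_j=0.95^j$, and let $S_j$ be an $(r_j/50)$-net of $S$. Choose integer widths $w_0,\dots,w_{J-1}\ge C_0d$ and any starting center $o_0\in S$. Stage $j$ applies Lemma 11 to $(o_j,r_j,S_j,w_j)$ and outputs $o_{j+1}$. All nodes that begin stage $j$ with the same center $o$ use the same matrix $G_{j,o}$.

The result is a tree of height at most $C\sum_jw_j$. Write $o_J(x)$ for the final center assigned to $x$. Let $r(\rho)$ be the largest $r_j$, $j<J$, that violates
$$3\rho\sqrt{1+K/w_j}\le\kappa r_j,\tag{8}$$
with $r(\rho)=0$ if there is none.

**Lemma 12** (Localization under attack). *Fix $x\in\mathbb R^D$, let $s$ be a nearest point of $S$, and put $\delta=\|x-s\|$. If $C_0$ is large enough, then for every $\rho$,*
$$\mathbb E\sup_{\|v\|\le\rho}\|o_J(x+v)-s\|^2\le C\big(r_J^2+r(\rho)^2+\delta^2\big).$$

*Proof.* Call stage $j$ *unlucky* if $\|G_{j,o}(x-s)\|>\kappa r_j$ for some possible center $o$ within $r_j$ of $s$. For $j\ge1$ these centers belong to $S_{j-1}$, so by (2) there are at most $200^d$ of them. We have two bounds.

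- If $r_j\ge2\delta/\kappa$, then by Lemma 11(ii) the stage is unlucky with probability at most $2\cdot200^de^{-w_j/2}\le1/K$.
- If $r_j\ge3\delta\sqrt{1+K}/\kappa$, then by Lemma 11(i) it is never unlucky.

Let $j^*$ be the first stage that is unlucky or violates (8), with $j^*=J$ if there is none. Note that $j^*$ does not depend on $v$. Since the $r_j$ decrease geometrically,
$$\mathbb E\,r_{j^*}^2\le r_J^2+r(\rho)^2+\frac{4\delta^2}{\kappa^2}+\frac1K\sum_{j:\ r_j<3\delta\sqrt{1+K}/\kappa}r_j^2\ \le\ r_J^2+r(\rho)^2+C\delta^2 .$$

Now take any $\|v\|\le\rho$ and follow the query $x+v$. Initially $\|o_0-s\|\le1=r_0$. If $j<j^*$ and $\|o_j-s\|\le r_j$, then $\|G_{j,o_j}(x+v-s)\|\le2\kappa r_j$, so Lemma 11(iii) gives $\|o_{j+1}-s\|\le r_{j+1}$. By induction, $\|o_{j^*}-s\|\le r_{j^*}$. Each remaining stage $j$ moves the center by at most $1.02r_j$. Hence $\|o_J-s\|\le22r_{j^*}$. □

### 4.3. Values at the leaves

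Put $\epsilon=4n^{-1/(2+d)}$. If $\epsilon>1/2$, a constant predictor satisfies Theorem 6. So assume $\epsilon\le1/2$, which implies $\ell\ge3$.

Take two disjoint subsamples of size $n'=\lfloor n/2\rfloor$. Let $S$ be an $\epsilon$-net of the inputs in the first. By (2), $|S|\le(4/\epsilon)^d=n\epsilon^2/16$. Let $s(x)$ be the point of $S$ nearest to $x$, with ties broken by a fixed rule. Write $A_s=\{x:s(x)=s\}$ and $\delta(x)=\|x-s(x)\|$.

An adversary could exploit plain cell averages by steering the query to a nearly empty cell, so we impose a Lipschitz constraint. Let $\mu'$ be the empirical distribution of the second subsample, and let $\bar y_s$ be its average response in $A_s$. Choose $\hat f$ to minimize
$$\sum_{s:\ \mu'(A_s)>0}\mu'(A_s)\,\|\hat f(s)-\bar y_s\|^2$$
among the $1$-Lipschitz maps from $S$ into the response ball. The regressor is $f_n(x)=\hat f(o_J(x))$.

**Lemma 13** (Estimation error). *We have $\mathbb E\,\delta(X)^2\le10\epsilon^2$ and $\mathbb E\|\hat f(s(X))-f(s(X))\|^2\le C\epsilon^2$.*

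*Proof.* By (2), $\mathcal X$ can be partitioned into at most $(2/\epsilon)^d$ sets of diameter at most $2\epsilon$. Since $p(1-p)^{n'}\le1/n'$, the sets missed by the first subsample have expected total mass at most $(2/\epsilon)^d/n'\le\epsilon^2$. On those sets $\delta\le1$, and elsewhere $\delta\le3\epsilon$. This proves the first claim.

Now fix $S$. Conditioning on the inputs of the second subsample and separating bias from variance gives
$$\mathbb E\sum_s\mu'(A_s)\|\bar y_s-f(s)\|^2\le\mathbb E\,\delta(X)^2+|S|/n'.$$
The restriction of $f$ to $S$ is a candidate in the minimization. By the triangle inequality, replacing $\bar y_s$ with $\hat f(s)$ increases the sum by at most a factor of $4$.

To pass from $\mu'$ to $\mu$, note that whenever $\mu(A_s)>0$,
$$\mu(A_s)\le2\mu'(A_s)+\frac{(\mu(A_s)-\mu'(A_s))^2}{\mu(A_s)},$$
and the last term has mean at most $1/n'$. Since $\|\hat f(s)-f(s)\|\le1$, we obtain
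$$\mathbb E\sum_s\mu(A_s)\|\hat f(s)-f(s)\|^2\le8\,\mathbb E\,\delta(X)^2+9|S|/n'.$$
Averaging over $S$ completes the proof. □

### 4.4. Risk of the final regressor

*Proof of Theorem 6.* Both $\hat f$ and $f$ are $1$-Lipschitz. So with $s=s(x)$,
$$\|f_n(x+v)-f(x)\|\le\|o_J(x+v)-s\|+\|\hat f(s)-f(s)\|+\delta(x).$$
Lemmas 12 and 13 then give
$$\mathbb E\,R_\rho(f_n)\le C\big(\epsilon^2+r_J^2+r(\rho)^2\big).\tag{9}$$
It remains to divide the height among the stages.

(a) Let $\bar r^2=C_1\rho^2(1+K/h)$, where $C_1\ge18/\kappa^2$ is a large constant. Let $J$ be the first index with $r_J<\max(\epsilon,\bar r)$, so that $J\le C\ell$. For $j<J$, take
$$w_j=\lceil C_0d\rceil+\Big\lceil\frac{18K\rho^2}{\kappa^2r_j^2}\Big\rceil .$$
Both $9\rho^2$ and $9\rho^2K/w_j$ are at most $\kappa^2r_j^2/2$. So (8) holds at every stage, and $r(\rho)=0$. Summing a geometric series bounds the height by $C\log n+Ch/C_1$, with $C$ independent of $C_1$. This is at most $h$ when $C_1$ and $h/\log n$ are large enough. The claim follows from (9).

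(b) Let $J\le C\ell$ be the first index with $r_J<\epsilon$. Give every stage the width $w=\lfloor ch/J\rfloor$, with $c$ small enough that the height is at most $h$. Since $dJ\le C\log n$, we have $w\ge C_0d$ once $h/\log n$ is large enough. By (8), $r(\rho)^2\le C\rho^2(1+K\ell/h)$ for every $\rho$. The claim again follows from (9). □

## 5. Lower bounds on the risk

We place a copy of the example from Section 1.2 at each of $J$ scales. Let $q=\lfloor2^d\rfloor-1\ge2^d/3$, and take orthonormal vectors $e_{j,i}$ for $1\le j\le J$ and $1\le i\le q$. Fix $0<\tau\le1$ and put $\tau_j=5^{-j}\tau$.

Let $\xi_1,\dots,\xi_J$ be independent. Each $\xi_j$ is $0$ with probability $1/2$, and is otherwise uniform on $\{e_{j,1},\dots,e_{j,q}\}$. Set
$$X=\sum_{j=1}^J\tau_j\xi_j,\qquad Y=f(X)=\frac12\sum_{j=1}^J\tau_j\|\xi_j\| .$$

**Lemma 14.** *This is a $d$-dimensional problem. For any randomized tree regressor $g$ of height at most $h$, there is a $j\le J$ such that*
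$$\mathbb E\,R_{\rho_j}(g)\ge\frac{\tau_j^2}{32},\qquad\text{where}\quad\rho_j=\tau_j\min\Big\{1,\ 2\sqrt{\frac h{qJ}}\Big\}.$$

*Proof.* The support has diameter less than $1$, and $Y\in[0,1]$. Two points that first differ at level $j$ are at least $\tau_j$ apart, and their $f$-values differ by at most $5\tau_j/8$. So $f$ is $1$-Lipschitz.

Suppose a ball of radius $R$ contains more than one support point, and let $j$ be the first level at which these points do not all agree. Then $R\ge\tau_j/2$. Group the points by the value of $\xi_j$. There are at most $q+1\le2^d$ groups, and each lies in a ball of radius $(\sum_{i>j}\tau_i^2)^{1/2}\le\tau_j/\sqrt{24}\le R/2$. This verifies the doubling condition.

For every $x$ and every tree of height at most $h$,
$$\sum_{j,i}\|\Pi_{W(x)}e_{j,i}\|^2\le h.$$
Let $I$ be uniform on $\{1,\dots,q\}$, independent of $X$ and $g$. Some $j$ then satisfies $\mathbb E\|\Pi_{W(X)}e_{j,I}\|^2\le h/(qJ)$.

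Condition on $\xi_j=0$, which at most doubles this expectation. The point $\tilde X=X+\tau_je_{j,I}$ then has the law of $\mu$ conditioned on $\xi_j\ne0$. By Markov's inequality, and because projections do not increase length, $\|\Pi_{W(X)}(\tilde X-X)\|\le\rho_j$ with probability at least $1/2$.

On that event, (3) moves $\tilde X$ into the leaf of $X$. The two $f$-values differ by $\tau_j/2$, so the squared errors under attack at $X$ and $\tilde X$ sum to at least $\tau_j^2/8$. The expected risk is half the conditional mean of this sum, and is therefore at least $\tau_j^2/32$. □

*Proof of Theorem 7.* In Lemma 14 we have
$$\tau_j^2=\rho_j^2\max\{1,\ qJ/(4h)\}\ge c\rho_j^2(1+2^dJ/h).$$

For (a), take $J=1$ and choose $\tau$ so that $\rho_1=\rho$. If this would require $\tau>1$, take $\tau=1$ and use the fact that $R_\rho$ is nondecreasing in $\rho$.

For (b), take $\tau=1$ and $J=\lfloor(\log_{25}n)/(2+d)\rfloor$. When $\ell\ge C$, we have $J\ge1$ and $J\ge c\ell$. For every $j\le J$, the quantity $\tau_j^2$ is at least $n^{-1/(2+d)}$, and also at least $c\rho_j^2(1+2^d\ell/h)$. Lemma 14 gives the claim at $\rho=\rho_j$. □

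## 6. Extensions

We have shown that, above logarithmic height, the best robustness attainable by a hyperplane tree is determined by covariance eigenvalues of the data. On sets of low doubling dimension, its worst-case cost is governed by the doubling constant $2^d$. Three questions remain.

The first concerns size. Our trees may have up to $2^h$ leaves, which is polynomial in $n$ only when $h=O(\log n)$. How many leaves are needed to attain the radius of Theorem 4 at greater heights?

The second concerns practical splitting rules. The directions in Theorem 4 come from a semidefinite program followed by Gaussian rounding, and we have made no attempt to keep the constants small. It would be useful to know whether principal directions of the reweighted data, after some trimming of outliers, do as well.

The third concerns adaptation. Unlike the regressor of [KD12], the procedures of Theorem 6 are given $d$ and the Lipschitz constant, and their attack terms are optimal only in the worst case. Corollary 5 applies to each distribution individually, but assumes that the distribution is known. How many samples are needed to learn a tree that competes with that bound?
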